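# An unconstrained quartic formulation of the max cut SDP relaxation with no spurious second order points at rank $\sqrt{2n}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the semidefinite programming (SDP) relaxation of the max cut problem on $n$ nodes. Its factorization $X=VV^T$ with $r$ columns is known to be free of spurious second order stationary points for almost every cost matrix when $r(r+3)/2>n$, but for every cost matrix only when $r>n/2$. We introduce an explicit polynomial merit function of degree four, which uses one extra column and $r+1$ extra scalars. If $r(r+3)/2>n$, then for every cost matrix, after removal of the diagonal and a rescaling, each second order stationary point of this function gives an exact solution of the relaxation. Under the same assumptions we bound the error at approximate second order points of a level set, and we obtain algorithms that converge to solutions. Finally, we prove that the condition on $r$ is necessary for our function and, when $n\ge6$, for every continuous, coercive, cost-independent regularization of the constrained factorization with $r+1$ columns.

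**Keywords:** semidefinite programming - low-rank factorization - max cut problem - global optimality conditions - exact penalty functions

## 1 Introduction

The subject of this paper is the SDP relaxation of the max cut problem [11],

$$
\min\ \langle Q,X\rangle\quad\text{s.t.}\quad \operatorname{diag}(X)=e,\quad X\succeq0, \tag{SDP}
$$

where $Q$ is a symmetric $n\times n$ matrix, $n\geq2$. By results of Barvinok [2] and Pataki [17], some solution has rank at most $\hat r=\max\{k:k(k+1)/2\le n\}$. This motivates the substitution $X=VV^T$ of Burer and Monteiro [7, 8], which leads to

$$
\min\ \langle Q,VV^T\rangle\quad\text{s.t.}\quad \operatorname{diag}(VV^T)=e,\quad V\in\mathbb R^{n\times r}. \tag{NLP$_r$}
$$

This problem is nonconvex. Its local minimizers and second order stationary points may therefore be *spurious*, meaning that they do not solve (SDP).

Grippo, Palagi and Piccialli [12, Proposition 8] proved that, for $r<n$, a stationary point $V$ solves (SDP) if and only if the matrix $(V\ 0)$ is a second order stationary point of $(\mathrm{NLP}_{r+1})$; see also [7, 13]. They also gave an exact merit function for computing stationary points of $(\mathrm{NLP}_r)$. Their condition recognizes a solution, but it does not ensure that a local method will reach a point with a zero column.

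Later work determined when the second order conditions alone are enough. Boumal, Voroninski and Bandeira [5] showed that they are for almost every $Q$ if $r(r+1)/2>n$. Waldspurger and Waters [20] improved this to the sharp generic condition

$$
r(r+3)/2>n. \tag{1}
$$

For every $Q$, it suffices that $r>n/2$ [4, 5]. This cannot be improved, since O'Carroll, Srinivas and Vijayaraghavan [16] constructed spurious local minimizers for all $2\le r\le n/2$. Any merit function with the same local minimizers as $(\mathrm{NLP}_r)$ inherits their examples. Other guarantees at low rank perturb the cost at random [3, 9, 18], or assume that it has special structure [19, 21, 22].

Here we remove the exceptional set of costs while keeping condition (1). Let $p=r+1$, let $Y\in\mathbb R^{n\times p}$ have columns $y_1,\dots,y_p$, and let $s\in\mathbb R^p$. Write $X=YY^T$, $h=\operatorname{diag}(X)-e$ and $t_j=\sum_{k\ge j}\|y_k\|^2$. Our merit function is

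$$
P(Y,s)=\langle Q,X\rangle-h^T\operatorname{diag}(QX)+2\|h\|^2+\sum_{j=1}^p\Big[s_j^2t_j+(s_j-t_p)^2\Big], \tag{2}
$$

where $Q$ has been normalized so that

$$
\operatorname{diag}(Q)=0,\qquad \max_i\sum_j|q_{ij}|\le1. \tag{3}
$$

Deleting the diagonal and rescaling achieves (3) without changing the solutions of (SDP).

Our main result (Proposition 5) states that, under (1) and (3),

$$
\nabla P(Y,s)=0\ \text{ and }\ \nabla^2P(Y,s)\succeq0
\quad\Longleftrightarrow\quad
y_p=0,\ \ s=0,\ \ YY^T\text{ solves (SDP)}.
$$

Thus the zero column, which is a hypothesis in [12], becomes a conclusion. The number of columns that suffices for all costs drops from $\lfloor n/2\rfloor+1$ to $\sqrt{2n}+O(1)$. In fact (1) allows $r=\hat r$, unless $n+1$ is a triangular number, in which case $r=\hat r+1$ is needed. The function $P$ contains no random data, no target accuracy and no parameter to update. Its value and gradient cost $O((\operatorname{nnz}(Q)+n)r)$ operations.

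We also prove a quantitative version of this result, convergence of two unconstrained algorithms, and two matching lower bounds on $r$. Moreover, the last sum in (2) removes the spurious second order stationary points of any SDP with $m$ equality constraints, provided that $r(r+3)/2>m$.

Several ingredients come from earlier work. Burer and Monteiro [8] promote rank deficiency by a determinant term whose weight tends to zero, and other rank penalties appear in [14]. Boumal [4] shows that, for strongly concave objectives and ranks above the Barvinok–Pataki bound, second order points give KKT points of the unfactored problem. Distinct column weights, which turn stationary columns into eigenvectors, go back to Brockett [6]. The first three terms of (2) form a penalty function of Fletcher's type [10], built on the multiplier formula of [12, Proposition 4]. We claim no novelty for their form, and a related function for orthogonality constraints is studied in [23]. The new element is the last sum. It creates negative curvature at stationary points with $y_p\ne0$, and it vanishes at the solutions of rank at most $r$, so that these are not displaced.

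In Section 2 we recall some facts about the feasible set. Section 3 derives global optimality conditions for the regularized factorization, and Section 4 proves the main result. Approximate stationary points and algorithms are treated in Section 5, and the lower bounds in Section 6.

### 1.1 Notation and terminology

The space $\mathcal S^n$ of symmetric matrices carries the inner product $\langle A,B\rangle=\operatorname{trace}(A^TB)$. Unless stated otherwise, $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $e$ for the vector of ones, $\operatorname{diag}(A)$ for the diagonal of a matrix, and $\operatorname{Diag}(a)$ for the diagonal matrix built from a vector.

Throughout, $r\ge1$ and $p=r+1$. A matrix $Y\in\mathbb R^{n\times p}$ has columns $y_k$ and rows $v_i^T$, and we put $u=y_p$.

A *second order point* of a function is a point where its gradient is zero and its Hessian is positive semidefinite. For an equality constrained problem it is a feasible point, together with a multiplier, at which the Lagrangian is stationary and has a Hessian that is positive semidefinite on the null space of the constraint Jacobian.

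## 2 The feasible set and its low rank factorization

Let $\mathcal E$ be the feasible set of (SDP) and $z^*$ the optimal value. Let $\mathcal M_p$ be the set of $n\times p$ matrices with unit rows. Its image under $Y\mapsto YY^T$ is the compact set $\mathcal E_p=\{X\in\mathcal E:\operatorname{rank}X\le p\}$. For $X\in\mathcal E$ we define

$$
\mathcal F(X)=\{X'\in\mathcal E:\operatorname{range}X'\subseteq\operatorname{range}X\}.
$$

The following facts are standard [17]. They will be used only in Section 6.

**Proposition 1** *Let $X=YY^T$ with $Y\in\mathcal M_p$, and let $K_X$ be the orthogonal projector onto $\ker X$. Then $\langle K_X,\cdot\rangle$ is nonnegative on $\mathcal E$ and vanishes there exactly on $\mathcal F(X)$. The set $\mathcal F(X)$ is a face of $\mathcal E$, is contained in $\mathcal E_p$, and has $X$ in its relative interior. Moreover,*

$$
\dim\mathcal F(X)\le p(p+1)/2-\dim\operatorname{span}\{v_iv_i^T:1\le i\le n\},
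$$

*with equality if $\operatorname{rank}Y=p$.*

**Proof.** For $X'\succeq0$ we have $\langle K_X,X'\rangle\ge0$, with equality if and only if $K_XX'=0$. So $\mathcal F(X)$ is a face. If $X'\in\mathcal F(X)$, then $X-a(X'-X)\in\mathcal F(X)$ for small $a>0$, so $X$ is in the relative interior. Every element of the face can be written as $Y(I+B)Y^T$, with $B\in\mathcal S^p$ and $v_i^TBv_i=0$ for all $i$. Conversely, all small $B$ of this kind give elements of the face, and these are distinct when $Y$ has rank $p$. □

The matrices $vv^T$, with $v$ ranging over any nonempty open subset of the unit sphere, span $\mathcal S^p$. By perturbing the rows one at a time, we see that

$$
\dim\operatorname{span}\{v_iv_i^T\}=\min\{n,\,p(p+1)/2\}\quad\text{for a dense set of }Y\in\mathcal M_p. \tag{4}
$$

## 3 Optimality conditions

This section does not use the special form of the max cut constraints. We study the regularizer

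$$
\psi(Y,s)=\sum_{j=1}^p\Big[s_j^2t_j+(s_j-g)^2\Big],\qquad t_j=\sum_{k\ge j}\|y_k\|^2,\qquad g=t_p=\|u\|^2.
$$

It is nonnegative, and it vanishes if and only if $u=0$ and $s=0$.

For $S\in\mathcal S^n$, put $F_S(Y,s)=\langle S,YY^T\rangle+\psi(Y,s)$, and define

$$
d_k=\sum_{j\le k}s_j^2\quad(k<p),\qquad d_p=\sum_{j=1}^ps_j^2+2\sum_{j=1}^p(g-s_j). \tag{5}
$$

Differentiation gives

$$
\nabla_{y_k}F_S=2(S+d_kI)y_k,\qquad \frac{\partial F_S}{\partial s_j}=2\big[(1+t_j)s_j-g\big]. \tag{6}
$$

With a direction $(Z,\sigma)\in\mathbb R^{n\times p}\times\mathbb R^p$, where $Z$ has columns $z_k$, we associate

$$
\Delta=YZ^T+ZY^T,\qquad \tau_j=2\sum_{k\ge j}y_k^Tz_k.
$$

Half the second derivative of $F_S$ in this direction is the coefficient of $a^2$ in $F_S(Y+aZ,s+a\sigma)$, namely

$$
\mathcal H(Z,\sigma)=\sum_{k=1}^pz_k^T(S+d_kI)z_k+\sum_{j=1}^p\Big[t_j\sigma_j^2+2s_j\sigma_j\tau_j+(\sigma_j-\tau_p)^2\Big]. \tag{7}
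$$

The next proposition shows that the second order conditions force the last column to vanish.

**Proposition 2** *Let $\mathcal A:\mathcal S^n\to\mathbb R^m$ be linear, with $r(r+3)/2>m$. Suppose that $\nabla F_S(Y,s)=0$, and that $\mathcal H(Z,\sigma)\ge0$ whenever $\mathcal A(\Delta)=0$. Then*

$$
u=0,\qquad s=0,\qquad SY=0,\qquad S\succeq0.
$$

**Proof.** By (6), we have $s_j=g/(1+t_j)$ and $Sy_k=-d_ky_k$.

Assume that $g>0$. Then $0<s_j\le g$ for all $j$, so (5) gives $d_1<\dots<d_p$. As $S$ is symmetric, the columns of $Y$ are pairwise orthogonal.

Suppose that $y_k=0$ for some $k<p$. Take $z_k=u$, all other columns of $Z$ zero, and $\sigma=0$. Then $\Delta=0$ and $\mathcal H=(d_k-d_p)g<0$, which is impossible. Hence all the columns of $Y$ are nonzero.

Now consider $Z=YB$, where $B$ is lower triangular and $b_{pp}=0$. Such matrices $B$ form a space of dimension $p(p+1)/2-1=r(r+3)/2>m$. Therefore some $B\ne0$ gives $\mathcal A(\Delta)=0$. For this choice,

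$$
z_k=\sum_{l\ge k}b_{lk}y_l,\qquad \tau_j=2\sum_{k\ge j}b_{kk}\|y_k\|^2,\qquad\tau_p=0.
$$

With $\sigma_j=-s_j\tau_j/(1+t_j)$, formula (7) becomes

$$
\mathcal H(Z,\sigma)=-\sum_{l>k}(d_l-d_k)\,b_{lk}^2\|y_l\|^2-\sum_{j=1}^p\frac{s_j^2\tau_j^2}{1+t_j}.
$$

If $B$ is not diagonal, the first sum is positive. If $B$ is diagonal, let $j$ be the largest index with $b_{jj}\neq0$. Then $\tau_j\ne0$ and the second sum is positive. In both cases $\mathcal H<0$, a contradiction.

Thus $u=0$. It follows that $s=0$, that all $d_k$ vanish, and that $SY=0$. Finally, for any $z\in\mathbb R^n$, the direction $Z=(0,\dots,0,z)$, $\sigma=0$ has $\Delta=0$ and $\mathcal H=z^TSz$. Hence $S\succeq0$. □

We shall apply this together with the chain rule. If $f$ is twice continuously differentiable on $\mathcal S^n$ and $S=\nabla f(YY^T)$, then at $(Y,s)$ the function $f(YY^T)+\psi(Y,s)$ has gradient (6), and half its second derivative equals

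$$
\mathcal H(Z,\sigma)+\tfrac12\nabla^2f(YY^T)[\Delta,\Delta]. \tag{8}
$$

We obtain necessary and sufficient conditions of global optimality for general data.

**Proposition 3** *Let $C\in\mathcal S^n$, $b\in\mathbb R^m$, and let $\mathcal A:\mathcal S^n\to\mathbb R^m$ be linear, with $r(r+3)/2>m$.*

(i) *A point $(Y,s)$ with multiplier $\lambda$ is a second order point of*

$$
\min\ \langle C,YY^T\rangle+\psi(Y,s)\quad\text{s.t.}\quad\mathcal A(YY^T)=b
$$

*if and only if $u=0$, $s=0$, and $X=YY^T$ satisfies the primal-dual SDP optimality conditions*

$$
\mathcal A(X)=b,\qquad C+\mathcal A^*(\lambda)\succeq0,\qquad (C+\mathcal A^*(\lambda))X=0.
$$

(ii) *Let $f(X)=\langle C,X\rangle+\phi(\mathcal A(X))$, with $\phi$ convex and twice continuously differentiable. Then $(Y,s)$ is a second order point of $f(YY^T)+\psi(Y,s)$ if and only if $u=0$, $s=0$, and $YY^T$ minimizes $f$ over the positive semidefinite cone.*

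**Proof.** Take $S=C+\mathcal A^*(\lambda)$ in (i) and $S=\nabla f(YY^T)$ in (ii). In (ii) the last term of (8) is nonnegative, and it vanishes when $\mathcal A(\Delta)=0$. Also, the minimizers of $f$ on the cone are characterized by $\nabla f(X)\succeq0$ and $\nabla f(X)X=0$. Necessity in both parts now follows from Proposition 2.

Conversely, let $u=0$, $s=0$, $SY=0$ and $S\succeq0$. Then (6) vanishes, and $\mathcal H=\langle S,ZZ^T\rangle+\sum_j(1+t_j)\sigma_j^2\ge0$. □

Without $\psi$, a least squares problem of the form (ii) with $m=n+1$ can have a nonoptimal second order point even with $n-1$ columns [3].

## 4 An exact merit function

We now return to (SDP) and eliminate the constraints. In this section and the next, $Q$ satisfies (3), so its spectral norm is at most one. Put

$$
\lambda(X)=-\operatorname{diag}(QX),\qquad h(X)=\operatorname{diag}(X)-e,
$$

$$
\Phi(X)=\langle Q,X\rangle+\lambda(X)^Th(X)+2\|h(X)\|^2.
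$$

Then $P(Y,s)=\Phi(YY^T)+\psi(Y,s)$. Writing $x=\operatorname{diag}(X)$ and $H=\operatorname{Diag}(h)$, we have

$$
S(X):=\nabla\Phi(X)=Q+\operatorname{Diag}(\lambda)-\tfrac12(HQ+QH)+4H, \tag{9}
$$

$$
\tfrac12\nabla^2\Phi[\Delta,\Delta]=-\operatorname{diag}(Q\Delta)^T\operatorname{diag}(\Delta)+2\|\operatorname{diag}(\Delta)\|^2. \tag{10}
$$

The function $\Phi$ need not be convex. However, (10) vanishes when $\operatorname{diag}(\Delta)=0$, and it never exceeds $3\|\Delta\|^2$.

We first bound the level sets. For $X\succeq0$ we have $|\lambda_i|\le\sum_j|q_{ij}|(x_i+x_j)/2$. The matrix $(|q_{ij}|)$ also has spectral norm at most one, so $\|\lambda\|\le\|x\|\le\sqrt n+\|h\|$. Since $\langle Q,X\rangle=-e^T\lambda$, it follows that

$$
\Phi(X)\ge(\|h\|-\sqrt n)^2-2n\qquad\text{for all }X\succeq0. \tag{11}
$$

Hence $\Phi$ has compact level sets on the cone. As $\psi\ge\|s-ge\|^2$, the level sets of $P$ are compact too. In particular, $P\le n$ implies $\|h\|\le(1+\sqrt3)\sqrt n$ and $\psi\le3n$, so that

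$$
P(Y,s)\le n\quad\Longrightarrow\quad\|Y\|^2\le4n,\qquad\|s\|\le4n\sqrt p+\sqrt{3n}. \tag{12}
$$

Next we show that the KKT conditions for $\Phi$ on the cone imply feasibility and optimality. We allow an error $\delta$ for use in Section 5.

**Proposition 4** *Assume (3). Let $X\succeq0$, $S=S(X)$ and $0\le\delta<1/2$. Suppose that*

$$
S\succeq-\delta I,\qquad |(SX)_{ii}|\le\delta\max\{x_i,\sqrt{x_i}\}\quad(i=1,\dots,n). \tag{13}
$$

*Then $\|h\|_\infty\le2\delta$. Moreover, the matrix $\bar X$ with entries $X_{ij}/\sqrt{x_ix_j}$ belongs to $\mathcal E$ and satisfies $\langle Q,\bar X\rangle\le z^*+13n\delta$.*

**Proof.** Let $\eta=\|h\|_\infty$, and choose $i$ with $|h_i|=\eta$. From (9) and $q_{ii}=0$ we get

$$
S_{ii}=\lambda_i+4h_i,\qquad (SX)_{ii}=4h_ix_i+\tfrac32\lambda_ih_i-\tfrac12\sum_jq_{ij}h_jX_{ij}.
$$

We have $|X_{ij}|\le\sqrt{x_i(1+\eta)}$ for all $j$, and by (3) the same bound holds for $|\lambda_i|$. Therefore

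$$
|(SX)_{ii}|\ge\eta\sqrt{x_i}\,\big(4\sqrt{x_i}-2\sqrt{1+\eta}\big). \tag{14}
$$

There are three cases.

- If $x_i=1+\eta$, then (13) and (14) give $2\eta\le\delta$.
- If $x_i=1-\eta$ and $\eta<1/3$, they give $\delta\ge\eta\big(4\sqrt{2/3}-2\sqrt{4/3}\big)\ge\eta/2$.
- If $x_i=1-\eta$ and $\eta\ge1/3$, then $-\delta\le S_{ii}\le1-4\eta\le-\eta$.

In each case $\eta\le2\delta<1$. So $\bar X$ is well defined and feasible.

By (9) and (13), $Q+\operatorname{Diag}(\lambda)\succeq-(\delta+5\eta)I$. Taking the inner product with a solution of (SDP), and using $e^T\lambda=-\langle Q,X\rangle$, we obtain

$$
\langle Q,X\rangle\le z^*+n(\delta+5\eta).
$$

Finally, $|X_{ij}-\bar X_{ij}|\le|\sqrt{x_ix_j}-1|\le\eta$. Hence $\langle Q,\bar X\rangle\le z^*+n(\delta+6\eta)\le z^*+13n\delta$. □

We can now state the main result. Let

$$
\mathcal W^*=\{(Y,s):\ u=0,\ s=0,\ YY^T\text{ solves (SDP)}\}.
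$$

**Proposition 5 (Main result)** *Let $Q$ be any symmetric matrix satisfying (3).*

(i) *For every $r\ge1$, the function $P$ has compact level sets, and $P\ge z^*$ with equality exactly on $\mathcal W^*$.*

(ii) *If $r(r+3)/2>n$, then $\mathcal W^*\neq\emptyset$, and the following are equivalent for $w\in\mathbb R^{n\times p}\times\mathbb R^p$:*

 (a) *$\nabla P(w)=0$ and $\nabla^2P(w)\succeq0$;*

 (b) *$w$ is a local minimizer of $P$;*

 (c) *$w$ is a global minimizer of $P$;*

 (d) *$w\in\mathcal W^*$.*

**Proof.** Compactness was shown above. By (11), $\Phi$ attains its minimum on the cone. Any minimizer $X$ satisfies $S(X)\succeq0$ and $S(X)X=0$, so it solves (SDP) by Proposition 4 with $\delta=0$. Since $\Phi=\langle Q,\cdot\rangle$ on $\mathcal E$, the minimum is $z^*$ and the minimizers are exactly the solutions of (SDP). As $\psi\geq0$, with equality exactly when $u=0$ and $s=0$, part (i) follows.

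The implications (d)⇒(c)⇒(b)⇒(a) are now clear. Assume (a), and put $X=YY^T$ and $S=S(X)$. By (8) and (10), Proposition 2 applies with $\mathcal A=\operatorname{diag}$ and $m=n$. It gives $u=0$, $s=0$, $SX=0$ and $S\succeq0$. Proposition 4 with $\delta=0$ then yields (d). Finally, $P$ has a global minimizer, so $\mathcal W^*\ne\emptyset$. □

The last paragraph of the proof of Proposition 2 does not use the bound on $r$. Consequently, for every $r$, the point $((V\ 0),0)$ is a second order point of $P$ if and only if $VV^T$ solves (SDP). This is an unconstrained form of the test in [12, Proposition 8]. Proposition 5 adds that, under (1), $P$ has no other second order points.

## 5 Globally convergent algorithms

A finite computation meets the second order conditions only approximately. We show that Proposition 5 is stable, with a tolerance that is polynomial in $\delta$, $1/n$ and $1/p$ and does not depend on $Q$.

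**Proposition 6** *Assume (1) and (3). Let $0<\delta<1/2$, and put*

$$
\theta=\frac{\delta}{20p},\qquad\varepsilon=\frac{\theta^{7/2}}{(20n)^3}.
$$

*Suppose that $w=(Y,s)$ satisfies*

$$
P(w)\le n,\qquad\|\nabla P(w)\|\le\varepsilon,\qquad\nabla^2P(w)\succeq-\varepsilon I. \tag{15}
$$

*Then $\|u\|^2<\theta$ and $\|\operatorname{diag}(YY^T)-e\|_\infty\le2\delta$. Moreover, the matrix $\bar Y$ obtained by normalizing the rows of $Y$ satisfies $\langle Q,\bar Y\bar Y^T\rangle\le z^*+13n\delta$.*

**Proof.** Put $X=YY^T$, $S=S(X)$, $N=5n$ and $\gamma=\theta^2/(4N^2)$. Then $\varepsilon=\gamma\theta^{3/2}/(16N)$, and (12) gives $1+t_j+\varepsilon/2\le N$. Define the residuals

$$
\rho_k=(S+d_kI)y_k,\qquad\varepsilon_j=(1+t_j)s_j-g.
$$

By (6), we have $\sum_k\|\rho_k\|^2\le\varepsilon^2/4$ and $|\varepsilon_j|\le\varepsilon/2$. By (8) and (10),

$$
\mathcal H(Z,\sigma)+\tfrac\varepsilon2\big(\|Z\|^2+\|\sigma\|^2\big)\ge0\qquad\text{whenever }\operatorname{diag}(\Delta)=0. \tag{16}
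$$

In Steps 1–3 we assume $g\ge\theta$ and derive a contradiction.

*Step 1: the numbers $d_k$ are separated.* Since $t_j\ge g\ge\theta$ and $\varepsilon\le\theta^2\le\theta\le1$,

$$
s_j=\frac{g+\varepsilon_j}{1+t_j}\ge\frac\theta{2N},\qquad g-s_j=\frac{gt_j-\varepsilon_j}{1+t_j}\ge\frac{gt_j}{2(1+t_j)}\ge\frac{\theta^2}4.
$$

Hence

$$
d_l-d_k\ge\gamma\quad(l>k),\qquad d_p-d_k\ge p\theta^2/2\quad(k<p). \tag{17}
$$

*Step 2: every column satisfies $\|y_k\|^2\ge\theta/2$.* Suppose this fails for some $k<p$, and put $D=d_p-d_k$. From $Du^Ty_k=y_k^T\rho_p-u^T\rho_k$ we get $|u^Ty_k|\le\varepsilon\sqrt g/D$.

Take $z_k=u$, $z_p=-y_k$, the other columns zero, and $\sigma=0$. Then $\Delta=0$, $\|Z\|^2\le2g$, and

$$
\begin{aligned}
\mathcal H(Z,0)&=-D\,(g-\|y_k\|^2)+u^T\rho_p+y_k^T\rho_k+4p\,(u^Ty_k)^2\\
&\le-Dg/2+\varepsilon\sqrt g+4p\varepsilon^2g/D^2.
\end{aligned}
$$

We insert this in (16), divide by $g$ and use (17). The result is

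$$
\frac D2\le\frac{2\varepsilon}{\sqrt\theta}+\frac{16\varepsilon^2}{\theta^4}<\frac{\theta^2}4,
$$

which contradicts (17).

*Step 3: a direction of negative curvature.* Let $\Pi_k$ be the spectral projector of $S$ for the interval $(-d_k-\gamma/4,\,-d_k+\gamma/4)$. These intervals are disjoint by (17), and

$$
\|(I-\Pi_k)y_k\|\le4\|\rho_k\|/\gamma\le\xi:=2\varepsilon/\gamma\le\sqrt\theta/8.
$$

By Step 2, $\mu_k:=\|\Pi_ky_k\|\ge\sqrt\theta/2$. The vectors $\hat y_k=\Pi_ky_k/\mu_k$ are orthonormal and satisfy $\hat y_l^TS\hat y_k=0$ for $l\ne k$. Moreover,

$$
\hat y_k^T(S+d_kI)\hat y_k=\frac{\hat y_k^T\rho_k}{\mu_k}\le\frac\varepsilon{\sqrt\theta},\qquad \hat y_l^T(S+d_kI)\hat y_l\le-\frac{3\gamma}4\quad(l>k).
$$

By (1), there is a lower triangular $B$, with $b_{pp}=0$ and $\|B\|=1$, such that the columns $z_k=\sum_{l\ge k}b_{lk}\hat y_l$ give $\operatorname{diag}(\Delta)=0$. Then $\|Z\|=1$ and $\tau_p=0$. With $\alpha=\sum_kb_{kk}^2$ and $\beta=1-\alpha$, we have

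$$
\sum_kz_k^T(S+d_kI)z_k\le\frac{\varepsilon\alpha}{\sqrt\theta}-\frac{3\gamma\beta}4. \tag{18}
$$

Write $y_k^Tz_k=\mu_kb_{kk}+\nu_k$, where $\nu_k=((I-\Pi_k)y_k)^T\sum_{l>k}b_{lk}\hat y_l$. Then $\sum_k\nu_k^2\le\xi^2\beta$. Since $2y_k^Tz_k=\tau_k-\tau_{k+1}$, with $\tau_{p+1}=0$, we obtain

$$
\sum_j\tau_j^2\ge\sum_k(y_k^Tz_k)^2\ge\frac12\sum_k\mu_k^2b_{kk}^2-\sum_k\nu_k^2\ge\frac{\theta\alpha}8-\xi^2\beta. \tag{19}
$$

Choose $\sigma_j=-s_j\tau_j/(1+t_j+\varepsilon/2)$. The terms of (16) that contain $\sigma_j$ then add up to $-s_j^2\tau_j^2/(1+t_j+\varepsilon/2)\le-\gamma\tau_j^2/N$. By (18) and (19), the left side of (16) is at most

$$
\frac{3\varepsilon}{2\sqrt\theta}-\frac{\gamma\theta}{8N}\,\alpha-\gamma\Big(\frac34-\frac{\xi^2}N\Big)\beta\ \le\ \frac{3\gamma\theta}{32N}-\frac{\gamma\theta}{8N}\ <\ 0.
$$

This contradiction proves that $g<\theta$.

*Step 4: verification of (13).* The expressions for $s_j$ and $g-s_j$ in Step 1 now give $|s_j|\le2\theta$ and $|g-s_j|\le2\theta$. So $|d_k|\le8p\theta$ for all $k$. Since $Sy_k=\rho_k-d_ky_k$,

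$$
|(SX)_{ii}|\le\tfrac\varepsilon2\sqrt{x_i}+8p\theta x_i\le\delta\max\{x_i,\sqrt{x_i}\}.
$$

For a unit vector $z$, take $Z=(0,\dots,0,z)$ and $\sigma=0$. Then $\tau_p^2\le4\theta$ and $\|\Delta\|^2\le4\theta$. By (7), (8), (10) and (15),

$$
-\varepsilon/2\le z^TSz+8p\theta+4p\theta+12\theta.
$$

As $p\ge2$, this gives $S\succeq-20p\theta I=-\delta I$. The remaining assertions follow from Proposition 4. □

Standard unconstrained methods can now be used to solve (SDP). Given $c\ge n$, take a ball containing all points within distance one of the level set $\{P\le c\}$. Let $L_c\ge1$ bound the operator norms of the first three derivatives of $P$ on this ball. By (2), (3) and (12), $L_n$ can be chosen as a polynomial in $n$ and $p$ that does not depend on $Q$.

**Algorithm A.** Set $L=L_n$ and $w^0=((V^0\ 0),0)$, where $V^0$ is any $n\times r$ matrix with unit rows. For $k=0,1,\dots$:

1. Form the trial point $w^k-\nabla P(w^k)/L$.
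2. Put $\kappa_k=\max\{0,-\lambda_{\min}(\nabla^2P(w^k))\}$. Take a unit eigenvector $\zeta^k$ for the smallest eigenvalue, with $\nabla P(w^k)^T\zeta^k\le0$, and form the trial point $w^k+\kappa_k\zeta^k/L$.
3. Let $w^{k+1}$ be the trial point with the smaller value of $P$.

**Proposition 7** *Assume (1) and (3). The sequence generated by Algorithm A is bounded, and all its limit points belong to $\mathcal W^*$. For every $0<\delta<1/2$, with $\varepsilon$ as in Proposition 6, some iterate with $k\le6nL^2/\varepsilon^3$ satisfies the conclusions of that proposition.*

**Proof.** We have $P(w^0)\le n$ and $P\ge z^*\ge-n$. If $P(w^k)\le n$, both trial steps have length at most one, and Taylor's formula gives

$$
P(w^k)-P(w^{k+1})\ge\max\Big\{\frac{\|\nabla P(w^k)\|^2}{2L},\ \frac{\kappa_k^3}{3L^2}\Big\}.
$$

So the iterates stay in the compact set $\{P\le n\}$, and both $\nabla P(w^k)$ and $\kappa_k$ tend to zero. Every limit point is therefore a second order point, and Proposition 5 applies. An iteration at which (15) fails decreases $P$ by at least $\varepsilon^3/(3L^2)$, while the total decrease is at most $2n$. □

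For the least $r$ allowed by (1), this iteration bound is deterministic and polynomial in $n$ and $1/\delta$. Its exponents are large, and we do not claim that it competes with the bounds for interior point methods. If no rate is required, gradient steps alone are enough.

**Proposition 8** *Assume (1) and (3), and let $c\ge n$ and $0<a<1/L_c$. For almost every $w^0$ with $P(w^0)<c$, the sequence $w^{k+1}=w^k-a\nabla P(w^k)$ converges to a point of $\mathcal W^*$.*

**Proof.** On the open set $\Omega=\{P<c\}$, the map $G(w)=w-a\nabla P(w)$ has a nonsingular Jacobian and satisfies

$$
P(w)-P(G(w))\ge\tfrac a2\|\nabla P(w)\|^2=\tfrac12\|\nabla P(w)\|\,\|G(w)-w\|.
$$

In particular, $G$ maps $\Omega$ into itself. For a real analytic function, a bounded gradient sequence with this descent property converges [1]. Its limit is a stationary point in $\Omega$.

By Proposition 5, at a stationary point outside $\mathcal W^*$ the Hessian of $P$ has a negative eigenvalue. There the Jacobian of $G$ has an eigenvalue greater than one. For a $C^1$ self-map with everywhere nonsingular Jacobian, the starting points whose orbits converge to such fixed points form a null set [15]. □

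## 6 Sharpness of the rank condition

We first show that (1) is the exact threshold for the function $P$.

**Proposition 9** *If $r(r+3)/2\le n$, there is a matrix $Q$ satisfying (3) for which $P$ has a local minimizer $(Y,s)$ such that $YY^T$ does not solve (SDP).*

**Proof.** Choose $r(r+3)/2=p(p+1)/2-1$ unit vectors of $\mathbb R^p$ with linearly independent outer products. Repeat the last one to obtain the $n$ rows of a matrix $\tilde Y\in\mathcal M_p$. This matrix has rank $p$, since otherwise the outer products would span a space of dimension at most $r(r+1)/2$.

Put $\tilde X=\tilde Y\tilde Y^T$. By Proposition 1 and its proof, $\mathcal F(\tilde X)$ is a segment $[X_0,X_1]$ of the form $\{\tilde Y(I+aB)\tilde Y^T:I+aB\succeq0\}$. Its endpoints have rank at most $r$, and its other points have rank $p$.

Let $Q_0$ be obtained from $K_{\tilde X}$ by deleting the diagonal and rescaling so that the absolute row sums are at most $1/2$. For this cost, the solution set of (SDP) is $[X_0,X_1]$. Define

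$$
Q_1=\frac{X_1-X_0}{\|X_1-X_0\|^2},\qquad\ell(X)=\langle Q_1,X-X_0\rangle,\qquad Q(\eta)=Q_0-\eta Q_1.
$$

For small $\eta\ge0$ the matrix $Q(\eta)$ satisfies (3), and we denote its merit function by $P_\eta$. If $\eta>0$, comparison with $X_1$ shows that every solution $X$ of (SDP) has $\ell(X)\ge1$.

Let $w_\eta=(Y_\eta,s_\eta)$ minimize $P_\eta$ on the closed set $\{\ell(YY^T)\le1/2\}$. A factorization of $X_0$ with $u=0$ and $s=0$ lies in this set, so

$$
P_\eta(w_\eta)\le\langle Q(\eta),X_0\rangle\le n.
$$

By (12), the points $w_\eta$ are uniformly bounded. Any limit point $(Y,s)$ as $\eta\to0$ satisfies $P_0(Y,s)\le\langle Q_0,X_0\rangle$. By Proposition 5(i), $YY^T$ is then a point of $[X_0,X_1]$ of rank at most $r$. Since $\ell(YY^T)\le1/2$, it equals $X_0$.

Hence $\ell(Y_\eta Y_\eta^T)\to0$. For small $\eta>0$ the constraint is therefore inactive, so $w_\eta$ is a local minimizer of $P_\eta$, and $Y_\eta Y_\eta^T$ is not a solution. □

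One may ask whether a different regularizer would allow fewer columns. The following definition admits any number of auxiliary variables and requires no smoothness.

**Definition 1 (Universal regularizer)** *A continuous function $\chi:\mathcal M_p\times\mathbb R^k\to\mathbb R$, $k\ge0$, with compact level sets is a universal regularizer if, for every $Q\in\mathcal S^n$, each local minimizer $(Y,s)$ of $\langle Q,YY^T\rangle+\chi(Y,s)$ on $\mathcal M_p\times\mathbb R^k$ gives a solution $YY^T$ of (SDP).*

**Proposition 10** *Let $n\ge6$. A universal regularizer with $p=r+1$ columns exists if and only if $r(r+3)/2>n$.*

**Proof.** The constraints defining $\mathcal M_p$ have linearly independent gradients, so local minimizers of a smooth objective are second order points. If (1) holds, $\psi$ is therefore universal by Proposition 3(i).

Now let $r(r+3)/2\le n$, that is, $p(p+1)/2\le n+1$, and suppose that $\chi$ is universal.

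*Step 1: reduction to $\mathcal E_p$.* We use the following lifting property. If $X_j\to YY^T$ in $\mathcal E_p$, then along a subsequence the matrices $X_j$ have factors converging to $Y$. Indeed, arbitrary factors have a subsequence converging to $YO$ for some orthogonal $O$, and we multiply them by $O^T$.

Define $\bar\chi(X)=\min\{\chi(Y,s):YY^T=X\}$ on $\mathcal E_p$. This function is lower semicontinuous by compactness of the level sets, and upper semicontinuous by the lifting property. We may assume that $\min\bar\chi=0$.

If $X$ is a local minimizer of $\langle Q,\cdot\rangle+\bar\chi$ on $\mathcal E_p$, then any pair attaining $\bar\chi(X)$ is a local minimizer as in Definition 1. Hence

$$
\text{for every }Q,\text{ each local minimizer of }\langle Q,\cdot\rangle+\bar\chi\text{ on }\mathcal E_p\text{ solves (SDP).} \tag{20}
$$

*Step 2: $\bar\chi(X)=0$ if $X\in\mathcal E_p$ is an extreme point of $\mathcal E$.* In this case $\mathcal F(X)=\{X\}$, so $X$ is the only solution of (SDP) for the costs $aK_X$, $a>0$. By (20), it is the global minimizer of $a\langle K_X,\cdot\rangle+\bar\chi$. Letting $a\to0$ gives $\bar\chi(X)=0$.

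*Step 3: $\bar\chi(X)=0$ if $X\in\mathcal E_p$ and $\mathcal F(X)$ is a segment $[X_0,X_1]$.* The endpoints are extreme points of $\mathcal E$ and lie in $\mathcal E_p$. Take an affine function $\ell$ with $\ell(X_0)=0$ and $\ell(X_1)=1$, and put $\omega=\ell(X)\in(0,1)$.

Suppose that $\bar\chi(X)>0$. On the compact set $\mathcal E_p\cap\{\ell=\omega\}$, the function $\langle K_X,\cdot\rangle$ vanishes only at $X$. Hence $\langle K_X,\cdot\rangle+\bar\chi$ has a positive minimum $c$ on this set.

Fix $0<\eta<c$ and put $f=\langle K_X,\cdot\rangle-\eta\ell$, which is a linear cost up to a constant. The function $f+\bar\chi$ is zero at $X_0$ by Step 2, and it is positive where $\ell=\omega$. A minimizer $X'$ of it over $\mathcal E_p\cap\{\ell\le\omega\}$ therefore has $\ell(X')<\omega$, and so is a local minimizer on $\mathcal E_p$. But

$$
f(X')>-\eta\omega>-\eta=f(X_1),
$$

which contradicts (20).

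*Step 4: conclusion.* By (4), Proposition 1 and $p(p+1)/2\le n+1$, the points with $\dim\mathcal F(X)\le1$ are dense in $\mathcal E_p$. By Steps 2 and 3 and continuity, $\bar\chi\equiv0$.

We also have $2\le p\le n/2$. For $p\le3$ this follows from $n\ge6$, and for $p\ge4$ from $2p\le p(p+1)/2-1\le n$. Theorem 1 of [16] states that, for $n\ge4$ and $2\le p\le n/2$, there is a cost for which $(\mathrm{NLP}_p)$ has a nonglobal local minimizer $Y$. By the lifting property, $YY^T$ is a local minimizer of this cost on $\mathcal E_p$, and it does not solve (SDP). Since $\bar\chi\equiv0$, this contradicts (20). □

Let $r$ be the least integer satisfying (1). By [20], this is the least number of columns for which the unregularized factorization works for almost every cost. Proposition 10 shows that, for $n\ge6$, covering every cost by a universal regularizer takes exactly one more column.
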